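# Confidence levels in monotone boolean regression: a log log n replication threshold between polynomial time and #BIS-hardness

Claude

*Autonomous unpublished manuscript*

Boolean regression fits a boolean function to noisy data and measures confidence in the fit by its posterior probability. The best monotone fit is found by a minimum cut, but its confidence level involves a sum over all monotone functions on the $n$ observed points. We ask when this sum can be approximated for data that come from the model itself. The partial order on the points is arbitrary, and the true function is a uniformly random monotone function. Each point is observed $r$ times, with a known error probability $p$ bounded away from $1/2$. The answer is governed by $\theta=(4p(1-p))^{r/2}$. If $\theta\le 1/(500\log n)$, we approximate confidence levels deterministically in polynomial time, on every partial order, with high probability over the data. If $\theta\ge(\log\log n)^2/\log n$, we show that doing so is as hard as approximately counting the independent sets of a worst-case bipartite graph (#BIS). Unless #BIS has a fully polynomial randomized approximation scheme, the number of replications needed at fixed $p$ is therefore $(2+o(1))\log\log n/\log(1/(4p(1-p)))$, and with one observation per point the critical error probability is $(\log n)^{-2+o(1)}$.

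## 1. Introduction

A rule inferred from noisy records is much more useful if we know how far to trust it. This was the main reason that Boros, Hammer and Hooker [1] gave for treating the inference of boolean functions as a regression problem. They defined confidence levels as posterior probabilities, and they showed that the best-fitting *monotone* function can be found by a network flow computation. For the confidence levels they offered a heuristic, which sums over the functions within a small Hamming distance of the fit. We study when these levels can be computed with a guarantee.

### 1.1. THE ROLE OF REPLICATION

Suppose that a laboratory tests $n$ mixtures of compounds for toxicity, and that adding a compound never makes a toxic mixture safe. The assay errs with probability $p$ and is run $r$ times on each mixture. The laboratory wants the best monotone explanation of the results. It also wants the probability that each verdict is right, and the probability that at most $D$ verdicts are wrong.

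The fit can be computed for any $r$. The probabilities are easy when $r$ is a large multiple of $\log n$, since all $n$ majority votes are then likely to be correct. For smaller $r$, the posterior distribution may be spread over a vast number of functions, tied together by an arbitrary partial order.

We show that the transition comes much earlier, near

$$r^*=\frac{2\log\log n}{\log\big(1/(4p(1-p))\big)}. \tag{1}$$

Slightly above $r^*$, one polynomial-time algorithm handles typical data on every partial order. Slightly below $r^*$, the problem is #BIS-hard, even for typical data.

At $r^*$ the fit can still be wrong in many places. If no two points are comparable, it misclassifies $n/(\log n)^{O(1)}$ of them on average, and a Hamming ball of bounded radius carries a vanishing share of the posterior probability.

### 1.2. EARLIER WORK

Counting the monotone functions on a partial order is #P-complete [13]. Approximating their number is equivalent to #BIS [2]. So is approximating the partition function of a ferromagnetic Ising model with local fields [5], of which our posterior is a limiting case. No fully polynomial randomized approximation scheme (FPRAS) is known for #BIS. A recent algorithm of Liu and Yin [11] takes time $\exp(\tilde O(n^{1/3}))$. These results concern the worst case, and they leave open what happens when the data obey the model.

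Polynomial-time results for such problems usually restrict the underlying graph. Expansions around a ground state work on lattices [7] and expanders [9]. El Alaoui and Montanari [3] treat bayesian estimation on amenable graphs. Closest to our algorithm is the work of Helmuth, Lee, Perkins, Ravichandran and Wu [6], who handle Ising models with independent random fields that are strong relative to the maximum degree and the couplings. In our problem the constraints are hard and a point may be comparable with $n-1$ others. In place of a degree bound, we prove that *every* partial order, seen from a random monotone function, behaves like a graph of degree $O(\log n)$.

Several of our tools have familiar sources. We count connected sets by exploration, as in percolation theory [10], and use the Bhattacharyya bound of coding theory [4]. We truncate a recursion for ratios of partition functions, in the spirit of Weitz [14]. The hardness proof hides a few signals among many decoys by a second moment argument, as in the theory of signal detection [8].

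### 1.3. OUTLINE OF THE PAPER

Section 2 describes the model with an example, states the two main theorems, and introduces the sets on which a monotone function is free to change. In section 3, we count these sets for a random monotone function. In section 4, we transfer the count to the best fit and derive the algorithm, which also covers an unknown error probability. Section 5 gives the reduction from #BIS. Section 6 notes the limits of the results.

## 2. Basic concepts

### 2.1. THE MODEL

Let $X$ be a set of $n\ge2$ points with a strict partial order $\prec$. One may think of $0$–$1$ attribute vectors ordered componentwise, and every finite partial order arises in this way. Let $F$ be the set of *monotone* functions $g:X\to\{0,1\}$, those for which $x\prec y$ implies $g(x)\le g(y)$. Logarithms are to base 2.

The true function $f$ is drawn uniformly from $F$, as in [1]. Each value $f(x)$ is observed $r\ge1$ times, and each observation is wrong independently with a rational probability $p\in(0,1/2)$. We say that the resulting data set $Y$ is *generated by the model*. Let $N$ be the number of observations, and let $e(g)$ be the number that disagree with $g$. We put

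$$\lambda=\frac{p}{1-p},\qquad \theta=\big(4p(1-p)\big)^{r/2}.$$

Bayes' rule gives

$$Pr(g\mid Y)=\frac{Pr(Y\mid g)}{\sum_{g'\in F}Pr(Y\mid g')}=\frac{\lambda^{e(g)}}{\sum_{g'\in F}\lambda^{e(g')}}. \tag{2}$$

A *best fit* $\hat f$ minimizes $e$ over $F$, and one can be found by a minimum cut [1,12]. Its *confidence level* is $Pr(\hat f\mid Y)$. The confidence level of its *prediction at $x$* is $Pr(f(x)=\hat f(x)\mid Y)$.

Table 1. A data set with $r=3$.

| Point | Attributes | Observed 0 | Observed 1 | $\hat f$ |
|---|---|---|---|---|
| $x^1$ | $(1,0,0)$ | 1 | 2 | 0 |
| $x^2$ | $(0,1,0)$ | 2 | 1 | 0 |
| $x^3$ | $(1,1,0)$ | 3 | 0 | 0 |
| $x^4$ | $(0,1,1)$ | 1 | 2 | 1 |

In table 1, we have $x^1\prec x^3$, $x^2\prec x^3$ and $x^2\prec x^4$. The eight monotone functions make $4,5,6,7,7,7,8,8$ errors. If $p=1/4$, the confidence level of $\hat f$ is $81/128$, and that of its prediction at $x^1$ is $113/128$.

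### 2.2. THE THRESHOLD

**THEOREM 1**

There is a deterministic algorithm that takes $X$, $Y$, $p$ and rational $\varepsilon,\tau\in(0,1)$, runs in time polynomial in $N$, the input length, $1/\varepsilon$ and $1/\tau$, and has the following property. Let $X$ be any partial order, let $Y$ be generated by the model, and suppose that

$$\theta\le\frac1{500\log n}. \tag{3}$$

Then with probability at least $1-\tau$ over $Y$, the algorithm returns a best fit, its confidence level, and the confidence levels of all its predictions, each level within a factor $1\pm\varepsilon$. On the same data sets, a randomized algorithm with a time bound of the same form samples from a distribution within total variation distance $\varepsilon$ of (2).

The samples can be used to estimate the posterior probability of each Hamming ball around $\hat f$. These probabilities define the confidence radii of [1].

**THEOREM 2**

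Fix $\rho<1/2$. Let $p=p(n)\in(0,\rho]$ and $r=r(n)\ge1$ be computable in time polynomial in $n$, and suppose that for all large $n$

$$\theta\ge\frac{(\log\log n)^2}{\log n}. \tag{4}$$

Then #BIS has an FPRAS if a randomized polynomial-time algorithm does either of the following on every partial order, for data generated by the model.

(a) With probability at least $3/4$, it returns the confidence level of a best fit within a factor $n$.

(b) For each given point $x$, with probability at least $1-1/n$, it returns $Pr(f(x)=1\mid Y)$ with additive error at most $1/3$.

The probabilities are over the data and the random choices of the algorithm.

Solving (3) and (4) for $r$, or for $p$, gives the two cases of most interest.

**COROLLARY 1**

For fixed $p$, there is a constant $C$ such that theorem 1 applies when $r\ge r^*+C$, and theorem 2 applies when $1\le r\le r^*-C\log\log\log n$. For $r=1$, theorem 1 applies when $p\le10^{-6}/\log^2n$, and theorem 2 applies when $(\log\log n)^4/\log^2n\le p\le\rho$. In the hard cases, the parameters are to be computable as in theorem 2.

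### 2.3. FREE SETS

The words *connected* and *component* will refer to the graph that joins comparable points. Connected sets are nonempty. We write $\Gamma(S)$ for $S$ together with all points comparable with a point of $S$, and $g\oplus g'$ for the set on which $g$ and $g'$ differ.

A set $S\subseteq X$ is *free* for $g\in F$ if the following hold for every $y\notin S$:

- if $y$ lies above some point of $S$, then $g(y)=1$;
- if $y$ lies below some point of $S$, then $g(y)=0$.

Thus the values outside $S$ place no restriction on the values inside. In table 1, $\{x^1,x^3\}$ is free for $\hat f$, but $\{x^1\}$ is not.

**LEMMA 1**

(a) Whether $S$ is free for $g$ depends only on the values of $g$ outside $S$. If it is free, replacing $g$ on $S$ by any monotone function on $S$ gives a member of $F$.

(b) Unions, intersections and components of sets free for $g$ are free for $g$. The smallest free set $\langle x\rangle$ containing a point $x$ is connected.

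(c) If $g,g'\in F$, then $g\oplus g'$ is free for both.

*Proof*

Part (a) is immediate. For (b), draw an arc from $x$ to $y$ if $x\prec y$ and $g(y)=0$, or if $y\prec x$ and $g(y)=1$. A set is free exactly when no arc leaves it, and arcs join only comparable points. This gives all the assertions.

For (c), suppose that $y\notin g\oplus g'$ lies above $x\in g\oplus g'$. One of the two functions is 1 at $x$, and hence at $y$, where they agree. The case $y\prec x$ is symmetric. □

## 3. The free sets of a random monotone function

A particular monotone function can have about $n^s$ connected free sets of a fixed size $s$. We show that a random one has far fewer. No data are involved in this section.

### 3.1. THE RIM OF A FREE SET

If $S$ is free for $g$, its *rim* is

$$\partial_gS=\{z\in\Gamma(S)\setminus S:\ S\cup\{z\}\text{ is free for }g\}.$$

The rim depends only on the values of $g$ outside $S$. A large rim is unlikely, because changing $g$ on $S$ would release many points at once.

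**LEMMA 2**

Fix $S\subseteq X$ and $u\ge0$. The fraction of $g\in F$ for which $S$ is free and $|\partial_gS|\ge2u$ is at most $2^{|S|+1-u}$.

*Proof*

Consider the functions $g$ for which $S$ is free and at least $u$ rim points lie below a point of $S$. Let $V$ be any set of such rim points, and obtain $g'$ from $g$ by putting the value 1 on $S\cup V$. Every point outside $S$ that lies above a point of $S\cup V$ already has the value 1. This is because $S$ is free, and so is $S\cup\{z\}$ for each $z\in V$. Hence $g'\in F$.

We can recover $g$ and $V$ from $g'$ and the restriction of $g$ to $S$. Indeed, $g$ is 0 at every point outside $S$ that lies below a point of $S$, and $V$ consists of those among these points at which $g'$ is 1. At all other points outside $S$, we have $g=g'$.

Each $g$ allows at least $2^u$ choices of $V$, so the number of such $g$ is at most $2^{|S|-u}|F|$. The same bound holds when at least $u$ rim points lie above a point of $S$. □

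### 3.2. GROWING A FREE SET

Call $S$ *accessible* for $g$ if it can be built one point at a time so that every nonempty set along the way is connected and free for $g$. Accessible sets are easy to count. A connected free set need not be accessible, but we will see that it becomes so after a change of the function inside the set.

**LEMMA 3**

Let $s\ge1$ and $b\ge0$ be integers. For a uniformly random $g\in F$, the expected number of connected free sets $S$ with $|S|=s$ and $|\partial_gS|\le b$ is at most $n2^s\binom{s+b}{s}$.

*Proof*

We first show that any connected set $S$ has an ordering $z_1,\dots,z_s$ such that each $S_i=\{z_1,\dots,z_i\}$ is connected and has $z_i$ as a minimal or maximal point.

Suppose $s\ge2$, and consider the bipartite comparability graph on the minimal and maximal points of $S$. For $x\in S$, the minimal points at or below $x$ and the maximal points at or above $x$ lie in one component of this graph. Comparable points $x$ give the same component, so the graph is connected. Let $z_s$ be a leaf of a spanning tree, say a minimal point. The other vertices of the tree remain connected, and every point of $S\setminus\{z_s\}$ lies at or below one of the maximal ones. Thus $S\setminus\{z_s\}$ is connected, and we continue by induction. Fix one such ordering for every connected $S$.

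Now let $S$ be free for $g$. Define $g^*$ to equal $g$ outside $S$, and put $g^*(z_i)=0$ if $z_i$ is minimal in $S_i$ and $g^*(z_i)=1$ otherwise. Then $z_j$ has the value 1 whenever it lies above an earlier $z_i$, and the value 0 whenever it lies below one. It follows that $g^*$ is monotone on $S$, so that $g^*\in F$ by lemma 1(a). It also follows that every $S_i$ is free for $g^*$. Hence $S$ is accessible for $g^*$, with the same rim as before. The map $(g,S)\mapsto(g^*,S)$ is at most $2^s$-to-one.

It remains to count, for a fixed function, the accessible sets $S$ of size $s$ with at most $b$ rim points. Let $z_1,\dots,z_s$ be an order in which $S$ can be built. Start from $A=\{z_1\}$. Repeatedly take the first unexamined point of $\partial A$, in a fixed order of $X$, ask whether it lies in $S$, and add it to $A$ if so. Stop when $\partial A$ has no unexamined point. Throughout, $A$ is a connected free subset of $S$.

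The process ends with $A=S$. Otherwise, let $z_i$ be the first point missing from $A$. Then $A\cup\{z_i\}=A\cup S_i$ is free and connected, so $z_i\in\partial A$, and $z_i$ would have been added.

Every rejected point $z$ lies in $\partial S$, because $S\cup\{z\}=S\cup(A\cup\{z\})$ is free. The answers therefore consist of $s-1$ acceptances and at most $b$ rejections. Pad them with rejections to length $s-1+b$. Since $z_1$ and the answers determine $S$, there are at most $n\binom{s-1+b}{s-1}\le n\binom{s+b}{s}$ such sets. □

Let $\nu_s(g)$ be the number of connected sets of size $s$ that are free for $g$. The two lemmas combine as follows.

**THEOREM 3**

For every partial order on $n\ge2$ points and every $\tau\in(0,1)$, there is a set $F_\tau\subseteq F$ with $|F_\tau|\ge(1-\tau/2)|F|$ such that, for all $s\ge1$,

$$\frac1{|F|}\sum_{g\in F_\tau}\nu_s(g)\le\frac{4n}{\tau}\,(60\log n)^s. \tag{5}$$

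*Proof*

Put $t=\log n+2\ge3$ and $u_s=st+\log(4/\tau)$. Let $F_\tau$ consist of the functions for which every nonempty free set $S$ has fewer than $2u_{|S|}$ rim points. By lemma 2, the fraction of functions outside $F_\tau$ is at most

$$\sum_{s\ge1}n^s\,2^{s+1}(4n)^{-s}\,\frac\tau4=\frac\tau2 .$$

Apply lemma 3 with $b=\lfloor2u_s\rfloor$. A binomial probability with success rate $1/(t+1)$ is at most 1, and $\exp(2/t)<2$. Therefore

$$\binom{s+b}{s}\le(t+1)^s\Big(1+\frac1t\Big)^{b}\le(t+1)^s\exp(2u_s/t)\le(t+1)^s\exp(2s)\,\frac4\tau .$$

Finally, $2\exp(2)(t+1)\le60\log n$. □

## 4. Computing confidence levels

### 4.1. FROM THE TRUE FUNCTION TO THE BEST FIT

Fix a best fit $\hat f$. Let $\mu(x)$ be the number of observations at $x$ that agree with $\hat f(x)$, minus the number that disagree. Define the *cost* and *weight* of a set by

$$c(S)=\sum_{x\in S}\mu(x),\qquad w(S)=\lambda^{c(S)}.$$

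Single terms may be negative. In table 1, $\mu$ takes the values $-1,1,3,1$.

Suppose, however, that $S$ is free for $\hat f$. Let $g^+,g^-\in F$ be obtained from $\hat f$ by putting the value 1, respectively 0, on all of $S$. Then

$$c(S)=e(g^+)+e(g^-)-2e(\hat f)\ge0, \tag{6}$$

so $w(S)\le1$. The running time of our algorithm will be controlled by

$$W=\sum_{S}3^{|S|}\sqrt{w(S)}, \tag{7}$$

where $S$ ranges over the connected sets that are free for $\hat f$.

Theorem 3 does not apply directly, since $\hat f$ is not uniformly distributed. We use the optimality of $\hat f$ to compare it with $f$.

**LEMMA 4**

If (3) holds and $Y$ is generated by the model, then $W\le8n/\tau^2$ with probability at least $1-\tau$.

*Proof*

For $U\subseteq X$, let $c_f(U)$ be the number of correct observations in $U$ minus the number of wrong ones.

Let $S$ be connected and free for $\hat f$. By lemma 1, the set $S\cup(f\oplus\hat f)$ is free for $\hat f$. It is also free for $f$, since the two functions agree outside it. Its component $U$ containing $S$ is therefore free for both. We claim that

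$$c(S)\ge c_f(U). \tag{8}$$

Let $f'$ equal $f$ on $U$ and $\hat f$ elsewhere. Then $f'\in F$ by lemma 1(a). The class $F$ is closed under $\vee$ and $\wedge$, and $e(g)+e(g')=e(g\vee g')+e(g\wedge g')$. Since $\hat f$ minimizes $e$, we obtain

$$e(g^+)+e(f')\ge e(g^+\vee f')+e(\hat f),\qquad e(g^-)+e(f')\ge e(g^-\wedge f')+e(\hat f).$$

Adding these and using (6) gives

$$c(S)\ge e(g^+\vee f')+e(g^-\wedge f')-2e(f').$$

The three functions on the right agree outside $U$. On $U$ they equal $1$, $0$ and $f$, respectively, because $f\ne\hat f$ throughout $U\setminus S$. So the right side is $c_f(U)$, which proves (8).

Since $\sum_{S\subseteq U}3^{|S|}=4^{|U|}$, it follows that

$$W\le\sum_U4^{|U|}\lambda^{c_f(U)/2},$$

where $U$ ranges over the connected sets free for $f$. Given $f$, each observation in $U$ contributes to $\lambda^{c_f(U)/2}$ an independent factor with mean

$$(1-p)\lambda^{1/2}+p\lambda^{-1/2}=2\sqrt{p(1-p)}. \tag{9}$$

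Thus $\lambda^{c_f(U)/2}$ has conditional mean $\theta^{|U|}$. By (5) and (3),

$$E\big[W\cdot 1_{\{f\in F_\tau\}}\big]\le\frac{4n}\tau\sum_{s\ge1}(240\,\theta\log n)^s\le\frac{4n}\tau .$$

Markov's inequality and $Pr(f\notin F_\tau)\le\tau/2$ complete the proof. □

### 4.2. A CONTINUED FRACTION

For the rest of section 4, "free" means free for $\hat f$. A *flip* is a set $T=g\oplus\hat f$ with $g\in F$. Its weight is $w(T)=\lambda^{e(g)-e(\hat f)}$.

By lemma 1, $T$ is a flip exactly when it is free and $1-\hat f$ is monotone on $T$. Hence a set is a flip if and only if each of its components is a flip. For $\Lambda\subseteq X$, let $Z(\Lambda)$ be the total weight of the flips contained in $\Lambda$, including the empty one. Then

$$Pr(\hat f\mid Y)=\frac1{Z(X)},\qquad Pr(f(x)=\hat f(x)\mid Y)=\frac{Z(X\setminus\{x\})}{Z(X)}. \tag{10}$$

For $\Lambda'\subseteq\Lambda$, let $\mathcal T(\Lambda,\Lambda')$ be the family of nonempty flips in $\Lambda$ all of whose components meet $\Lambda\setminus\Lambda'$. Split any flip in $\Lambda$ into the components that meet $\Lambda\setminus\Lambda'$ and the rest. This gives

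$$Z(\Lambda)=Z(\Lambda')+\sum_{T\in\mathcal T(\Lambda,\Lambda')}w(T)\,Z\big(\Lambda'\setminus\Gamma(T)\big). \tag{11}$$

In table 1, with $\Lambda=X$ and $\Lambda'=X\setminus\{x^1\}$, the flips in the sum are $\{x^1,x^3\}$ and $\{x^1,x^2,x^3\}$. Equation (11) then reads $128/81=113/81+12/81+3/81$.

The ratios $R(\Lambda,\Lambda')=Z(\Lambda')/Z(\Lambda)$ lie in $(0,1]$. By (11), they satisfy

$$R(\Lambda,\Lambda')=\Big(1+\sum_{T\in\mathcal T(\Lambda,\Lambda')}w(T)\,R\big(\Lambda',\Lambda'\setminus\Gamma(T)\big)\Big)^{-1}. \tag{12}$$

Fix $x\in\Lambda$ and unfold (12), starting from $\Lambda_0=\Lambda$ and $\Lambda_1=\Lambda\setminus\{x\}$. We obtain a tree whose nodes are the sequences $(T_1,\dots,T_k)$ with

$$T_i\in\mathcal T(\Lambda_{i-1},\Lambda_i),\qquad\Lambda_{i+1}=\Lambda_i\setminus\Gamma(T_i).$$

The root is the empty sequence. The tree is finite, because the sets $\Lambda_i$ decrease and a branch ends when two consecutive ones are equal. The *weight* of a node is $\prod_iw(T_i)$, and it does not increase along a branch.

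We remove whole layers of components at once so that each point is used at most twice on a branch. This yields the following bound.

**LEMMA 5**

The square roots of the weights of all nodes other than the root sum to at most $W$.

*Proof*

If $j\ge i+2$, then $T_j\subseteq\Lambda_{j-1}\subseteq\Lambda_{i+1}$, so $T_j$ avoids $\Gamma(T_i)$. Let $T_{\rm odd}$ and $T_{\rm even}$ be the unions of the $T_i$ with odd and with even index. Each is a disjoint union, and its components are those of its terms.

The pair $(T_{\rm odd},T_{\rm even})$ determines the node. For suppose that $T_1,\dots,T_{i-1}$ are known, and hence also $\Lambda_{i-1}$ and $\Lambda_i$. Among the unused components of the union of the appropriate parity, those of $T_i$ are exactly the ones that meet $\Lambda_{i-1}\setminus\Lambda_i$.

The set $S=T_{\rm odd}\cup T_{\rm even}$ is free. It is connected, because every component of $T_1$ contains $x$ and every component of $T_{i+1}$ meets $\Gamma(T_i)$. The intersection $T_{\rm odd}\cap T_{\rm even}$ is also free. By (6), the weight of the node is therefore

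$$w(T_{\rm odd})\,w(T_{\rm even})=w(S)\,w(T_{\rm odd}\cap T_{\rm even})\le w(S). \tag{13}$$

Each $S$ is the union of $3^{|S|}$ ordered pairs of sets, and the lemma follows from (7). □

### 4.3. TRUNCATION

**LEMMA 6**

Suppose we are given $W_0\ge1$ with $W\le W_0$. For any $x\in\Lambda\subseteq X$, we can compute $R(\Lambda,\Lambda\setminus\{x\})$ and $Z(\Lambda)$ within a factor $1\pm\varepsilon$. The computation is deterministic and takes time polynomial in $N$, the input length, $W_0$ and $1/\varepsilon$.

*Proof*

Put $\delta=(\varepsilon/(8nW_0^2))^2$. Keep the nodes of weight at least $\delta$, and evaluate (12) with the terms of all other nodes omitted. By lemma 5, at most $1+W_0/\sqrt\delta$ nodes are kept.

We first bound the error. The map $u\mapsto1/(1+u)$ is 1-Lipschitz for $u\ge0$, and all the true ratios are at most 1. So a kept child $T$ adds to the error at its parent at most $w(T)$ times its own error, and an omitted child adds at most $w(T)$. By induction, the error at the root is at most the total weight of the omitted children of kept nodes. Each of these weights is below $\delta$, so by lemma 5 the total is at most $\sqrt\delta\,W_0$.

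By (12) and lemma 5, the true ratio at the root is at least $1/(1+W)\ge1/(2W_0)$. Its relative error is thus at most $\varepsilon/(4n)$. Deleting the points of $\Lambda$ one at a time expresses $1/Z(\Lambda)$ as a product of at most $n$ such ratios. This gives $Z(\Lambda)$ to the required accuracy.

It remains to find the kept nodes. Call a connected free set *heavy* if its weight is at least $\delta$. By (13), every set $T_i$ in a kept node is a subset of a heavy set. By (7),

$$\sum_{S\text{ heavy}}2^{|S|}\le W_0/\sqrt\delta . \tag{14}$$

It therefore suffices to list the heavy sets and to try all their subsets at each kept node.

Let $\mathcal A$ be the family of connected free sets that are contained in a heavy set. Its size is bounded by (14). To test whether a connected free set $A$ belongs to $\mathcal A$, minimize $c(S)$ over all free sets $S\supseteq A$. Free sets are the closed sets of the directed graph in lemma 1, so this is a closure problem, solvable by one minimum cut [12]. The component of an optimal $S$ that contains $A$ is also optimal, since the other components have nonnegative cost. Hence $A\in\mathcal A$ exactly when the optimal weight is at least $\delta$.

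Every $A\in\mathcal A$ can be reached from the empty set by adding sets $\langle y\rangle$ one at a time, without leaving $\mathcal A$. We begin with any $y\in A$, and afterwards choose a missing $y\in A$ comparable with a point already present. A search with at most $n$ tests per set therefore lists $\mathcal A$, and with it the heavy sets.

Finally, the truncated tree is a rational formula of polynomial size, so it can be evaluated exactly in polynomial time. □

*Proof of theorem 1*

Compute $\hat f$ and apply lemma 6 with $W_0=8n/\tau^2$, stopping if its time bound is exceeded. By lemma 4, we have $W\le W_0$ with probability at least $1-\tau$. The confidence levels then follow from (10).

To sample, start with $\Lambda=X$. While $\Lambda$ is nonempty, pick $x\in\Lambda$ and choose a term of (11), for $\Lambda'=\Lambda\setminus\{x\}$, with probability proportional to its value. If it is the first term, replace $\Lambda$ by $\Lambda'$. If it is the term of $T$, record $T$ and replace $\Lambda$ by $\Lambda'\setminus\Gamma(T)$. At the end, change $\hat f$ on the recorded sets. This produces exactly the distribution (2).

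In each step, the terms with $w(T)<\delta$ have total probability at most $\sqrt\delta\,W_0\le\varepsilon$. Lemma 6 and its proof list the other terms and approximate them within a factor $1\pm\varepsilon$. There are at most $n$ steps, so the total variation error is $O(n\varepsilon)$. It remains only to rescale $\varepsilon$. □

### 4.4. AN UNKNOWN ERROR PROBABILITY

In Model 1 of [1], $p$ is unknown and has a uniform prior distribution on $[0,\rho]$, independent of $f$.

**COROLLARY 2**

Theorem 1 holds for the data and posterior probabilities of Model 1, provided that $\rho<1/2$ is rational and (3) holds with $\rho$ in place of $p$.

*Proof*

Define $W$ with $\lambda=\rho/(1-\rho)$. For this fixed $\lambda$, the left side of (9) increases with $p$, so lemma 4 holds for every true $p\le\rho$. By (6), decreasing $\lambda$ cannot increase $W$. With probability at least $1-\tau$, lemma 6 therefore applies to all $p\le\rho$ at once.

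Posterior probabilities are now ratios of integrals of the form

$$\int_0^\rho p^{e(\hat f)}(1-p)^{N-e(\hat f)}\,Z_p(\Lambda)\,dp ,$$

where $Z_p$ denotes $Z$ at error probability $p$. As a polynomial in $\lambda=p/(1-p)$, $Z_p(\Lambda)$ has degree at most $N$ and nonnegative coefficients. Its constant term is at least 1, and its coefficients sum to at most $2^n$.

It thus varies by a factor of at most $1+\varepsilon$ for $\lambda\le\varepsilon2^{-n}$. Each of its terms varies by a factor of at most $\exp(\varepsilon)$ when $\lambda$ is multiplied by $1+\varepsilon/N$. We may therefore treat it as constant on each of polynomially many intervals, and integrate the remaining polynomial exactly. To sample, choose an interval in proportion to its contribution for $\Lambda=X$, and run the sampler at its right endpoint. All errors are $O(\varepsilon)$. □

## 5. Too few replications

We now prove theorem 2. A reduction must produce data that look as if they were generated by the model, although it cannot sample $f$. We will build a partial order in which the hard part of $f$ leaves almost no trace in the data.

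Let $H$ be a bipartite graph with $m$ vertices and $i(H)$ independent sets. We put $n=m^{20}$ and $k=\lceil\log m\rceil$, and we take $p=p(n)$ and $r=r(n)$. Asymptotic notation refers to $m\to\infty$. From (4) and $p\le\rho$,

$$r=O(\log\log n),\qquad p^r\ge\theta^24^{-r}\ge(\log n)^{-O(1)}. \tag{15}$$

Let $L$ be the likelihood ratio of the $r$ observations at one point, in favor of the true value. Its distribution does not depend on that value. With $y=1/(4p(1-p))$, we have

$$E[L]=\Big(\frac{(1-p)^2}{p}+\frac{p^2}{1-p}\Big)^r=(4y-3)^r\le y^{4r}=\theta^{-8}. \tag{16}$$

Two independent copies of $L$ have product 1 when exactly $r$ of their $2r$ observations are wrong. Putting $\sigma=\theta/(2r^{1/4})$, we get

$$Pr(L_0L_1\le1)\ge\binom{2r}{r}\big(p(1-p)\big)^r\ge\frac{\theta^2}{2\sqrt r}=2\sigma^2. \tag{17}$$

By (4) and (15),

$$k\sigma=\Omega\big((\log\log n)^{7/4}\big). \tag{18}$$

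### 5.1. HIDING THE VALUE AT AN OBSERVED POINT

A *gadget* is a partial order with a distinguished minimal point, its *head*. The head is *active* if it has the value 1. In the order-reversed gadget, the head is maximal and is active if it has the value 0. Complementing all values and observations shows that the quantities below behave in the same way for both.

Let $n_1$ and $n_0$ be the numbers of monotone functions on a gadget with active and with inactive head. Let $A_1(Y)$ and $A_0(Y)$ be the sums of $Pr(Y\mid g)$ over these two sets of functions. The prior and posterior odds of an active head are

$$q=n_1/n_0,\qquad\xi=A_1(Y)/A_0(Y).$$

The data have distribution $P=A_1/n_1$ given an active head, and $Q=A_0/n_0$ given an inactive one. Since $\xi Q=qP$, every function $\varphi$ satisfies

$$E_Q[\xi\,\varphi(\xi)]=q\,E_P[\varphi(\xi)]. \tag{19}$$

We want $E_P[\xi]$ to be tiny, so that the data fail to reveal an active head.

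From a gadget $G$ and an integer $J$, form a new gadget $J*G$ by taking $J$ disjoint reversed copies of $G$ and placing a new head below their heads. The new head can be active only if all the old heads are inactive. When it is inactive, the copies are unrestricted. Using primes for the new gadget, we have

$$q'=(1+q)^{-J},\qquad\xi'=L_0\prod_{j=1}^J\frac1{1+\xi_j}, \tag{20}$$

where $L_0$ is the likelihood ratio in favor of the value 1 at the new head. Under $P'$ the factors are independent, $L_0$ is distributed as $L$, and the data on each copy have distribution $Q$.

Put $\beta=E_P[1/(1+\xi)]$. By (19), $E_Q[1/(1+\xi)]=1-q\beta$. Together with (16), this gives

$$E_{P'}[\xi']\le\theta^{-8}\exp(-Jq\beta). \tag{21}$$

Let $G_0$ be a single point, and define

$$G_1=k*G_0,\qquad G_2=(k2^k)*G_1,\qquad G_3=\lceil10k/q_2\rceil*G_2 .$$

Here $q_i$ denotes the prior odds of $G_i$, and $\beta_i$ will denote its value of $\beta$. Since $2^q\le1+q\le\exp(q)$ for $0\le q\le1$, equation (20) gives

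$$q_1=2^{-k},\qquad\exp(-k)\le q_2\le2^{-k},\qquad\exp(-10k-1)\le q_3\le2^{-10k}. \tag{22}$$

**LEMMA 7**

For large $m$, the gadget $G_3$ satisfies $E_P[\xi]\le m^{-4}$.

*Proof*

For $G_0$ under $Q$, the odds $\xi$ are distributed as $1/L$. So for $G_1$ under $P$,

$$\xi=L_0\prod_{j=1}^k\frac{L_j}{1+L_j}\le\min\{L_0,\,L_0L_1,\dots,L_0L_k\},$$

where the $L_j$ are independent copies of $L$. We claim that $\xi\le1$ with probability at least $\sigma/4$. This is clear if $Pr(L\le1)\ge\sigma$.

Otherwise, (17) and symmetry give

$$Pr(L_0>1,\ L_0L_1\le1)\ge(2\sigma^2-\sigma^2)/2=\sigma^2/2 .$$

Condition on a value $L_0>1$, and let $u=Pr(L_1\le1/L_0\mid L_0)$. Then $u\le\sigma$. Since $k\sigma\ge1$ by (18), the conditional probability that some $L_0L_j$ is at most 1 is

$$1-(1-u)^k\ge1-\exp(-u/\sigma)\ge\frac u{2\sigma}.$$

Averaging over $L_0$ proves the claim. It follows that $\beta_1\ge\sigma/8$.

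For $G_2$, inequality (21) now gives $E_P[\xi]\le(\log n)^8\exp(-k\sigma/8)$. By (18), this is at most 1 for large $m$. Jensen's inequality then gives $\beta_2\ge1/2$. Applying (21) once more, we find that $G_3$ satisfies $E_P[\xi]\le(\log n)^8\exp(-5k)\le m^{-4}$. □

### 5.2. THE CONFIDENCE LEVEL OF THE FIT

Write $q=q_3$, and let $M$ be the least integer with $(1+q)^M\ge2$. Then $Mq\le2$, and $\bar a=(1+q)^M-1$ lies in $[1,1+2q]$.

Give each left vertex of $H$ its own $M$ copies of $G_3$, and each right vertex $M$ reversed copies. For each edge, put every head of its left end below every head of its right end. This is a partial order, because left heads are minimal and right heads are maximal. By (22), it has $O(mk^32^k\exp(11k))=O(m^{18})$ points. Add isolated points to obtain a set $X$ of exactly $n$ points.

A function on $X$ is monotone exactly when it is monotone on each gadget and the vertices that have an active head form an independent set of $H$.

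Let $F_0$ consist of the monotone functions with no active head, and let $Q^*$ be the distribution of the data when $f$ is uniform on $F_0$. Under $Q^*$, the gadgets are independent and each has distribution $Q$. By the recursive structure of the gadgets, we can compute $|F_0|$ and $Q^*(Y)$ in polynomial time. We can also sample from $Q^*$, with negligible error, working outward from the heads.

For a vertex $v$, put $a_v=\prod(1+\xi)-1$, where the product is over its $M$ gadgets. Grouping functions by the set of vertices that have an active head gives

$$\sum_{g\in F}Pr(Y\mid g)=|F_0|\,Q^*(Y)\sum_I\prod_{v\in I}a_v,\qquad |F|=|F_0|\sum_I\bar a^{|I|}, \tag{23}$$

where $I$ ranges over the independent sets of $H$.

By (19) and lemma 7, $E_Q[\xi]=q$ and $E_Q[\xi^2]\le qm^{-4}$. Under $Q^*$, each $a_v$ therefore has mean $\bar a$ and variance at most

$$(1+q)^{2M}\big((1+qm^{-4})^M-1\big)=O(m^{-4}).$$

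Call $Y$ *typical* if $|a_v-\bar a|\le m^{-5/4}$ for every $v$. By Chebyshev's inequality and a union bound, this has $Q^*$-probability $1-O(m^{-1/2})$. For typical $Y$, every term of the two sums over $I$ in (23) is $1+o(1)$, uniformly. Hence

$$\sum_{g\in F}Pr(Y\mid g)=(1+o(1))\,|F_0|\,Q^*(Y)\,i(H),\qquad Pr(Y)=(1+o(1))\,Q^*(Y), \tag{24}$$

where $Pr(Y)$ is the probability of $Y$ in the model.

*Proof of theorem 2(a)*

Draw $Y$ from $Q^*$ and run the assumed algorithm. By the second relation in (24), with probability at least $3/4-o(1)$ the data are typical and the answer is within a factor $n$ of

$$Pr(\hat f\mid Y)=(1+o(1))\,\frac{Pr(Y\mid\hat f)}{|F_0|\,Q^*(Y)\,i(H)} .$$

The numerator is found by a minimum cut, so we obtain $i(H)$ within a factor $2m^{20}$. Taking the median of repeated runs increases the probability of success.

To approximate $i(H_0)$ for a bipartite graph $H_0$ on $m_0$ vertices, let $H$ consist of $t$ disjoint copies of $H_0$, so that $i(H)=i(H_0)^t$. Taking a $t$th root leaves an error factor of $(2(tm_0)^{20})^{1/t}$. This is at most $1+\varepsilon$ for a suitable $t$ polynomial in $m_0$ and $1/\varepsilon$. □

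### 5.3. THE CONFIDENCE LEVEL OF ONE PREDICTION

*Proof of theorem 2(b)*

Let $H$ have $m'$ right vertices. For $0\le j\le2m$, form $X_j$ as follows. Take the gadgets of $H$ as before, together with those of $j$ extra isolated right vertices. Add a point $x_0$ above all left heads and below all heads of the extra vertices, and take the transitive closure. Finally, pad with isolated points to size $n$.

If $f(x_0)=1$, the extra vertices have no active head, and any independent set of $H$ may be active. If $f(x_0)=0$, the left vertices have no active head, and the other $m'+j$ vertices are unrestricted.

Draw data from $Q$ once for the gadgets of all $3m$ vertices, and use them for every $j$. With probability $1-o(1)$, they are typical in the sense of section 5.2. Generate the data at isolated points as in the model, and set all $r$ observations at $x_0$ to 1. For typical data, the calculation leading to (24) shows that the posterior odds of $f(x_0)=1$ in $X_j$ are

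$$\omega_j=(1+o(1))\,\lambda^{-r}\,i(H)\,2^{-m'-j}. \tag{25}$$

The same calculation shows that typical data outside $x_0$ have probability in the model equal to $1+o(1)$ times their probability in our simulation. Given these data, the chosen observations at $x_0$ have probability at least $p^r$ in the model. So for each $j$, the probability that our data are typical and the assumed algorithm fails is at most $2p^{-r}/n$. By (15), all $2m+1$ answers are accurate with probability $1-o(1)$.

Assume that they are. Since $2^{m'}\le i(H)\le2^m$ and $1\le\lambda^{-r}\le p^{-r}$, we have $\omega_0\ge1-o(1)$ and $\omega_{2m}=o(1)$. There is thus a first $j$ for which the answer is below $1/2$, and for it $\omega_j<5$. If $j>0$, then $\omega_{j-1}\ge1/5$. In either case $\omega_j\ge1/10-o(1)$.

Equation (25) now gives $i(H)$ within a constant factor, and we finish as in part (a). □

## 6. Practical considerations

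Repeated observations are not needed to compute a monotone fit. Our results give a computational reason for collecting them nonetheless. Apart from rational arithmetic, the algorithm of section 4 relies only on minimum cuts, like the one that produced the fit. We have not optimized its constant or its polynomial, and both theorems should be read asymptotically.

Theorem 1 is a statement about data generated by the model. It uses the uniform prior in an essential way, through theorem 3. It makes no claim for an adversarially chosen true function, and the algorithm does not certify that $W$ is small on a given data set. The replications need not be equal, since the proof is unchanged if each point is observed a prescribed number of times that is at least $r$.

Theorem 2 assumes that $p$ is known, and it rules out efficient algorithms only if #BIS has no FPRAS. It concerns algorithms that work on all partial orders, and particular orders, such as chains, are easy at every noise level. A factor of order $(\log\log n)^2$ separates (3) from (4). We do not know whether it can be reduced to a constant.

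## References

[1] E. Boros, P.L. Hammer and J.N. Hooker, Boolean regression, Ann. Oper. Res. 58(1995)201–226.

[2] M. Dyer, L.A. Goldberg, C. Greenhill and M. Jerrum, The relative complexity of approximate counting problems, Algorithmica 38(2004)471–500.

[3] A. El Alaoui and A. Montanari, On the computational tractability of statistical estimation on amenable graphs, arXiv:1904.03313 (2019).

[4] R.G. Gallager, *Information Theory and Reliable Communication* (Wiley, New York, 1968).

[5] L.A. Goldberg and M. Jerrum, The complexity of ferromagnetic Ising with local fields, Combin. Probab. Comput. 16(2007)43–61.

[6] T. Helmuth, H. Lee, W. Perkins, M. Ravichandran and Q. Wu, Approximation algorithms for the random-field Ising model, arXiv:2108.11889 (2021).

[7] T. Helmuth, W. Perkins and G. Regts, Algorithmic Pirogov–Sinai theory, Probab. Theory Relat. Fields 176(2020)851–895.

[8] Yu.I. Ingster and I.A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, New York, 2003).

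[9] M. Jenssen, P. Keevash and W. Perkins, Algorithms for #BIS-hard problems on expander graphs, SIAM J. Comput. 49(2020)681–710.

[10] H. Kesten, *Percolation Theory for Mathematicians* (Birkhäuser, Boston, 1982).

[11] J. Liu and Y. Yin, Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time, arXiv:2611.06657 (2026).

[12] J.-C. Picard, Maximal closure of a graph and applications to combinatorial problems, Manag. Sci. 22(1976)1268–1272.

[13] J.S. Provan and M.O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, SIAM J. Comput. 12(1983)777–788.

[14] D. Weitz, Counting independent sets up to the tree threshold, in: *Proc. 38th ACM Symposium on Theory of Computing* (2006) pp. 140–149.
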